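# Graphs That Give Phase Retrieval of Spikes for Every Placement of the Frequencies: An Exact Criterion at Moderate Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mu$ be a complex measure with at most $s$ atoms in $[0,\Lambda]$. A graph whose vertices are placed at distinct frequencies in $[-\Omega,\Omega]$ defines one intensity of $\widehat\mu$ per vertex and two interference intensities per edge. We call the graph *$s$-universal* if, for every placement, these data determine every such $\mu$ up to a unimodular factor. Abouserie and Bodmann proved that large Ramanujan graphs are $s$-universal when $2\Lambda\Omega<1$.

We give a necessary and sufficient condition. For $\Lambda\Omega\le\beta_0\sqrt s$, where $\beta_0>0$ is a small absolute constant, a graph is $s$-universal if and only if deleting any $z<s$ vertices leaves a component with at least $2s-z$ vertices. There is one exception: if $s$ is even and $z=s-1$, one vertex fewer is required.

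This condition is necessary for all $\Lambda$ and $\Omega$. With the exception dropped, it is sufficient whenever $2\Lambda\Omega<1$ or $\Lambda\Omega\le\beta_0s$, so for odd $s$ it is exact in that whole range. In the same range and for large $s$, the least number of intensities used by an $s$-universal graph lies between $12s-444$ and $24s$. The earlier theorem requires more than $159s$.

# Chapter 1. Introduction

## 1.1 Background

A detector that records intensities discards phases, and phase retrieval asks when the signal is nevertheless determined up to a unimodular factor. For vectors in $\mathbb C^N$, $N\ge2$, it is known that $4N-4$ well chosen intensities suffice [8, 10] and that $4N-O(\log N)$ are needed [12].

Our signals form the set $S_s$ of measures $\mu=\sum_{j=1}^sc_j\delta_{t_j}$ with $c_j\in\mathbb C$ and $t_j\in[0,\Lambda]$. We write
$$\widehat\mu(\omega)=\sum_jc_je^{-2\pi i\omega t_j},\qquad [\mu]=\{\zeta\mu:|\zeta|=1\}.$$
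Beinert and Plonka [6] recover almost every such measure, up to the trivial ambiguities, from $O(s^2)$ values of $|\widehat\mu|$. Abouserie [1], in work with Bodmann [7], determines every $[\mu]$ from $O(s)$ intensities by adapting the polarization design of Alexeev, Bandeira, Fickus and Mixon [2].

The design starts from a graph $\Gamma=(V,E)$ with $n$ vertices. A *placement* is an injection of $V$ into $[-\Omega,\Omega]$, and we identify each vertex with its image. The data are the $M=n+2|E|$ numbers
$$|\widehat\mu(v)|^2\quad(v\in V),\qquad |\widehat\mu(v)-\widehat\mu(w)|^2,\quad|\widehat\mu(v)-i\widehat\mu(w)|^2\quad(\{v,w\}\in E),\tag{1.1}$$
where each edge has an arbitrary fixed orientation.

**Definition 1.1.1.** *Given $\Lambda,\Omega>0$, the graph $\Gamma$ is $s$-universal if, for every placement, any $\mu,\nu\in S_s$ with the same data (1.1) satisfy $[\mu]=[\nu]$.*

The main theorem of [1] does not restrict the placement, so it can be stated as follows.

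**Theorem 1.1.2** ([1, Theorem 2.2.7], [7, Theorem 3.11]). *Let $2\Lambda\Omega<1$ and $d\ge3$. A $d$-regular Ramanujan graph is $s$-universal if*
$$n>\frac{6\,\bigl(1+6/\ln(s/\Lambda\Omega)\bigr)\,s}{1-2\sqrt{d-1}/d}.\tag{1.2}$$

For every $d$ this requires $M=(d+1)n>159s$. (The figure of about $70s$ quoted in [7] appears to omit the leading factor $6$.)

Smaller counts are known if the linear functionals may be chosen freely. Applying [8] to $2s$ Prony samples gives $8s-4$, and the finite witness theorem [4] gives about $6s$ for generic functionals. Those results do not concern the measurements (1.1) under arbitrary placements, and we will see that no universal graph attains such counts for large $s$.

For $Z\subseteq V$, let $m(\Gamma-Z)$ be the number of vertices in a largest component of $\Gamma-Z$, or $0$ if $Z=V$. Put
$$\theta_s(z)=\begin{cases}2s-1&\text{if $s$ is even and }z=s-1,\\ 2s&\text{otherwise,}\end{cases}$$
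and consider the condition
$$|Z|+m(\Gamma-Z)\ge\theta_s(|Z|)\quad\text{for all }Z\subseteq V\text{ with }|Z|\le s-1.\tag{1.3}$$
Our contributions are the following. Throughout, $\beta_0>0$ is an absolute constant.

1. **An exact criterion.** Condition (1.3) is necessary for $s$-universality, for all $\Lambda$ and $\Omega$. It is sufficient if $\Lambda\Omega\le\beta_0\sqrt s$. For odd $s$, it is also sufficient if $2\Lambda\Omega<1$ or $\Lambda\Omega\le\beta_0s$ (Theorem 2.3.3).

2. **Smaller expanders.** We replace (1.2) by a threshold that is valid for every $\Lambda\Omega$ and is at most half as large whenever $\Lambda\Omega<s$. If $2\Lambda\Omega<1$ or $\Lambda\Omega\le\beta_0s$, non-bipartite Ramanujan graphs of degree $d\ge23$ need only $(2+O(1/d))s$ vertices. Neither the constant $2$ nor the order $1/d$ can be improved (Section 3.1).

3. **The number of intensities, within a factor of about two.** Every $s$-universal graph has $M\ge12s-444$. If $s$ is large, and $2\Lambda\Omega<1$ or $\Lambda\Omega\le\beta_0s$, there is one with $M\le24s$ (Section 3.2).

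The minimum of $|Z|+m(\Gamma-Z)$ over all $Z$ is the *integrity* $I(\Gamma)$ of Barefoot, Entringer and Swart [5]. Alon, Bishnoi, Das and Neri [3] use the integrity of expanders in a related way to construct blocking sets.

## 1.2 Outline of the paper

Chapter 2 proves the criterion. The basic sufficient condition refines the phase propagation of [1, 2] by counting the vanishing samples as information. The converse and the even case require new arguments. Chapter 3 derives the measurement counts, and Chapter 4 treats wide frequency bands. The appendix proves a lemma on exponential sums.

## 1.3 Preliminaries

All constants implied by $O(\cdot)$ are absolute. The first lemma restates phase propagation [1, Lemma 2.2.2].

**Lemma 1.3.1.** *Two measures $\mu,\nu$ have the same data (1.1) if and only if $\widehat\mu$ and $\widehat\nu$ vanish on the same subset $Z$ of $V$, and on each component $C$ of $\Gamma-Z$ we have $\widehat\nu=\zeta_C\widehat\mu$ for a unimodular constant $\zeta_C$.*

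*Proof.* Once $|a|$ and $|b|$ are known, the pair $|a-b|^2,|a-ib|^2$ carries the same information as $a\bar b$. So the data agree exactly when $|\widehat\mu|=|\widehat\nu|$ on $V$ and $\widehat\nu/\widehat\mu$ takes equal values at the two ends of each edge of $\Gamma-Z$. □

We use two standard spectral inequalities for $d$-regular graphs, with parallel edges allowed (see [13]). If the second largest adjacency eigenvalue is at most $d(1-\gamma)$, then the number of edges leaving a set $X$ satisfies
$$e(X,V\setminus X)\ge d\gamma|X|(1-|X|/n).\tag{1.4}$$
If all eigenvalues but the largest have modulus at most $\varrho d$, and no edge joins the disjoint sets $X$ and $Y$, then
$$|X||Y|\le\varrho^2(n-|X|)(n-|Y|).\tag{1.5}$$
Ramanujan graphs satisfy (1.4) with $\gamma=1-2\sqrt{d-1}/d$. The non-bipartite ones satisfy (1.5) with $\varrho=2\sqrt{d-1}/d$.

# Chapter 2. Injectivity

## 2.1 Counting roots of exponential sums

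Two estimates take the place of the bound of Tijdeman [17] used in [1].

**Lemma 2.1.1** (Pólya and Szegő [16, Part Three, Problem 206.2]). *Let $f(\omega)=\sum_jP_j(\omega)e^{i\tau_j\omega}$, where the $P_j$ are nonzero polynomials and the $\tau_j$ are distinct real numbers in an interval of length $T$. Then $f$ has at most $\sum_j(1+\deg P_j)-1+T\Omega/\pi$ roots in $[-\Omega,\Omega]$, counted with multiplicity.*

**Lemma 2.1.2.** *There is an absolute constant $\beta_1>0$ with the following property. Let $k\ge2$ and $\Lambda\Omega\le\beta_1k$. Suppose that $0\ne\lambda\in S_k$ and that $\widehat\lambda$ vanishes on a set $X\subset[-\Omega,\Omega]$ of $k-1$ points. Then $\lambda$ has exactly $k$ atoms. Moreover, there are $\alpha\ne0$ and smooth functions $G$ on $[-\Omega,\Omega]$ and $H$ on $[0,\Lambda]$ such that*
$$\widehat\lambda(\omega)=\alpha\,\frac{(-2\pi i)^{k-1}}{(k-1)!}\,e^{G(\omega)}\prod_{v\in X}(\omega-v),\qquad \lambda(\{t\})\prod_{t'\in\operatorname{supp}\lambda\setminus\{t\}}(t-t')=\alpha e^{H(t)}$$
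*for all $\omega\in[-\Omega,\Omega]$ and all atoms $t$. If $\bar t$ and $\bar v$ denote the arithmetic means of $\operatorname{supp}\lambda$ and $X$, then*
$$G(\omega)+2\pi i\,\bar t\,(\omega-\bar v),\qquad H(t)-2\pi i\,\bar v\,t,\qquad \Lambda\bigl(H'(t)-2\pi i\,\bar v\bigr)$$
*are all $O((\Lambda\Omega)^2/k)$, uniformly on their intervals.*

In particular, $\widehat\lambda$ has no further root in $[-\Omega,\Omega]$. This consequence also follows from the nonvanishing of the Harish-Chandra–Itzykson–Zuber integral asserted in Novak's preprint [15], and we do not claim it as new. Appendix A proves the lemma without using [15].

The constant $\beta_0\le\beta_1$ is fixed in the proof of Theorem 2.2.2. Set
$$\ell=\begin{cases}0&\text{if }\Lambda\Omega\le\beta_0s,\\ \lfloor2\Lambda\Omega\rfloor&\text{otherwise.}\end{cases}$$
Thus $\ell=0$ exactly when $2\Lambda\Omega<1$ or $\Lambda\Omega\le\beta_0s$. The two lemmas give the following bound, which is trivial for $k=1$.

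**Corollary 2.1.3.** *If $k\in\{s,2s\}$ and $0\neq\lambda\in S_k$, then $\widehat\lambda$ has at most $k-1+\ell$ distinct roots in $[-\Omega,\Omega]$.*

## 2.2 Sufficient conditions for injectivity

**Theorem 2.2.1.** *Let $\Lambda,\Omega>0$. If $|Z|+m(\Gamma-Z)\ge2s+\ell$ for every $Z\subseteq V$ with $|Z|\le s-1+\ell$, then $\Gamma$ is $s$-universal.*

*Proof.* Taking $Z=\emptyset$ gives $n\ge2s+\ell$. Fix a placement, and let $\mu,\nu\in S_s$ have the same data. If one of them is zero, then so is the other, by Corollary 2.1.3.

Otherwise their common zero set $Z\subseteq V$ has at most $s-1+\ell$ elements. Let $C$ be a largest component of $\Gamma-Z$. The transform of $\nu-\zeta_C\mu\in S_{2s}$ vanishes on $C$ and also on $Z$, hence at $2s+\ell$ or more points. Corollary 2.1.3 gives $\nu=\zeta_C\mu$. □

For even $s$ one vertex can be saved. In the extremal situation, $\widehat\nu/\widehat\mu$ leaves the value $1$ in an almost real direction, and so it cannot stay on the unit circle.

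**Theorem 2.2.2.** *Let $s$ be even and $\Lambda\Omega\le\beta_0\sqrt s$. If $\Gamma$ satisfies (1.3), then it is $s$-universal.*

*Proof.* Here $\ell=0$ and $n\ge2s$. Put $\varepsilon=(\Lambda\Omega)^2/s\le\beta_0^2$. Every smallness requirement below is met by taking the absolute constant $\beta_0$ small.

Suppose that $\mu,\nu$ have the same data and $[\mu]\ne[\nu]$. Define $Z$ and $C$ as in the previous proof, and multiply $\nu$ by a constant so that $\zeta_C=1$. The measure $\lambda=\mu-\nu$ is nonzero, so $|Z|+|C|\le2s-1$. Condition (1.3) then forces $|Z|=s-1$ and $|C|=s$.

Apply Lemma 2.1.2 to $\mu$ and $\nu$ with $X=Z$, and to $\lambda$ with $X=Z\cup C$. Subscripts will indicate the measure. Since $\lambda$ has $2s$ atoms, $\mu$ and $\nu$ have disjoint supports, and $\bar t_\lambda=(\bar t_\mu+\bar t_\nu)/2$. The quotient $h=\widehat\nu/\widehat\mu$ extends to $[-\Omega,\Omega]$ as $(\alpha_\nu/\alpha_\mu)e^{G_\nu-G_\mu}$. Dividing the formulas for $\lambda$ by those for $\mu$ gives
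$$1-h(\omega)=\frac{\alpha_\lambda}{\alpha_\mu}(-2\pi i)^s\frac{(s-1)!}{(2s-1)!}\,e^{G_\lambda(\omega)-G_\mu(\omega)}\prod_{v\in C}(\omega-v),\tag{2.1}$$
$$\frac{\alpha_\lambda}{\alpha_\mu}\,e^{H_\lambda(t)-H_\mu(t)}=\prod_{t'\in\operatorname{supp}\nu}(t-t')\in\mathbb R\qquad(t\in\operatorname{supp}\mu).\tag{2.2}$$

We first compare the means $\bar t$. All the functions $G$ and $H$ have real part $O(\varepsilon)$, and $(2s-1)!/(s-1)!\ge s^s$. As $s\ge2$, equations (2.1) and (2.2) give
$$|1-h|\le(4\pi\Lambda\Omega/s)^se^{O(\varepsilon)}=O(\varepsilon)\quad\text{on }[-\Omega,\Omega].$$
So a continuous argument of $h$ changes by $O(\varepsilon)$ across this interval. By the estimates for $G_\nu$ and $G_\mu$, this means $\Omega(\bar t_\nu-\bar t_\mu)=O(\varepsilon)$. Therefore
$$\Omega(\bar t_\lambda-\bar t_\mu)=O(\varepsilon).\tag{2.3}$$

Next we compare the means $\bar v$. The function $\phi=\operatorname{Im}(H_\lambda-H_\mu)$ varies on $[0,\Lambda]$ by at most $4\pi\Lambda\Omega+O(\varepsilon)<(s-1)\pi$. By (2.2), its values at the $s$ atoms of $\mu$ are congruent modulo $\pi$, so two of them are equal. Rolle's theorem gives a root of $\phi'$, and the estimate for $H'$ yields
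$$\Lambda(\bar v_\lambda-\bar v_\mu)=O(\varepsilon).\tag{2.4}$$

By (2.3) and (2.4), both $G_\lambda-G_\mu$ and $H_\lambda-H_\mu$ are $O(\varepsilon)$. Since $n\ge2s$, there is a vertex $\omega\notin Z\cup C$. The number $(-2\pi i)^s$ is real because $s$ is even. Hence (2.1) and (2.2) give $1-h(\omega)=xu$, where $x$ is real and nonzero, $x=O(\varepsilon)$, and $u=1+O(\varepsilon)$. It follows that
$$|h(\omega)|^2-1=-x\bigl(2\operatorname{Re}u-x|u|^2\bigr)\ne0.$$
This contradicts $|\widehat\mu(\omega)|=|\widehat\nu(\omega)|$. □

## 2.3 A necessary condition for injectivity

Given a set $Z$ that violates (1.3), we will place the graph so that it cannot distinguish a certain measure from its conjugate reflection. The measure is a small perturbation of a symmetric one.

**Lemma 2.3.1.** *Let $\Lambda,\Omega>0$, let $0\le z\le s-1$, and put $c=\theta_s(z)-1-z$. There is a linear combination $F$ of at most $s$ exponentials $e^{i\tau\omega}$, with $\tau\in(-\pi\Lambda,\pi\Lambda)$, such that:*

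1. *$F$ vanishes at $z$ distinct points of $(-\Omega,\Omega)$;*
2. *$\operatorname{Re}F\not\equiv0$, and $\operatorname{Im}F/\operatorname{Re}F$, with removable singularities filled in, has $c$ distinct simple roots in $(-\Omega,\Omega)$.*

*Proof.* Let $r=\lceil s/2\rceil$. Choose
$$0\le\tau_1<\dots<\tau_r<\min\{\pi\Lambda,\pi/(2\Omega)\},$$
with $\tau_1=0$ if and only if $s$ is odd. The set $\{\pm\tau_j\}$ then has $s$ elements. In this proof, roots are counted in $[-\Omega,\Omega]$ with multiplicity.

*Case 1: $z\le2r-2$.* Here $c=2s-1-z$. Consider the real spaces
$$\mathcal A=\operatorname{span}\{\cos\tau_j\omega\},\qquad\mathcal B=\operatorname{span}\{\sin\tau_j\omega,\ \omega\cos\tau_j\omega\}.$$
Their dimensions are $r$ and $s$. By Lemma 2.1.1, their nonzero elements have at most $s-1$ and $2s-1$ roots, respectively.

Choose $X\subset(0,\Omega)$ with $s-1$ points, and put $\widetilde X=\{0\}\cup\pm X$. Choose $Y\subset[0,\Omega)$ with $r-1$ points so that $|\widetilde X\cap\pm Y|=z$. To do so, take $\lfloor z/2\rfloor$ points from $X$, add $0$ if $z$ is odd, and take the remaining points outside $\widetilde X$.

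By dimension, some nonzero $A_0\in\mathcal A$ vanishes on $Y$. Being even, it has at least $2r-2$ roots in $\pm Y$. It has no root elsewhere, since that would raise the count to $2r>s-1$. This holds for every nonzero element of the kernel of the restriction map $\mathcal A\to\mathbb R^Y$. So that kernel is one-dimensional, and the map is onto. All $r$ coefficients of $A_0$ are nonzero, since omitting a term leaves at most $2r-2$ exponentials and hence at most $2r-3$ roots.

Likewise, some nonzero $B_0\in\mathcal B$ vanishes on $X$. Being odd, it has the $2s-1$ points of $\widetilde X$ as roots. These are simple and there are no others, so $\mathcal B\to\mathbb R^X$ is onto as well.

For real parameters $a_j\ne0$, $b_j$, $d_j$ and $\eta$, define
$$F(\omega)=\sum_{j=1}^r\bigl(a_j\cos\tau_j\omega+i\eta b_j\sin\tau_j\omega\bigr)\,e^{i\eta d_j\omega/a_j}.\tag{2.5}$$
Its exponents are the at most $s$ numbers $\pm\tau_j+\eta d_j/a_j$. Write $F=A+i\eta B$ with $A$ and $B$ real. Then $A$ is even, $B$ is odd, and both are real analytic in all variables, including at $\eta=0$. There they equal
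$$A=\sum_ja_j\cos\tau_j\omega,\qquad B=\sum_j\bigl(b_j\sin\tau_j\omega+d_j\,\omega\cos\tau_j\omega\bigr).$$
So at $\eta=0$ the map $(a,b,d)\mapsto(A|_Y,B|_X)$ is linear and onto, and it vanishes at the coefficients of $A_0$ and $B_0$. By the implicit function theorem, for small $\eta\ne0$ there are parameters with $A|_Y=0$ and $B|_X=0$, and they tend to those coefficients as $\eta\to0$.

For small $\eta$, the exponents lie in $(-\pi\Lambda,\pi\Lambda)$, the roots of $B$ at $\widetilde X$ are simple, and $A\ne0$ on $\widetilde X\setminus\pm Y$. Thus $F$ vanishes at the $z$ points of $\widetilde X\cap\pm Y$, and $B/A$ has simple roots at the other $2s-1-z$ points of $\widetilde X$.

*Case 2: $s=2r$ and $z=s-1$.* Here $c=s-1$. Interchange sine and cosine in $\mathcal A$, $\mathcal B$ and (2.5), so that $A$ is odd and $B$ is even. Choose $X'\subset(0,\Omega)$ with $s-2$ points. Put $X=X'\cup\{0\}$, and choose $Y\subseteq X'$ with $r-1$ points.

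The same root counts apply. A nonzero $A_0\in\mathcal A$ vanishing on $Y$ has simple roots at the $s-1$ points of $\{0\}\cup\pm Y$, no other roots, and no zero coefficient. A nonzero $B_0\in\mathcal B$ vanishing on $X$ has a root of order exactly two at $0$, simple roots at $\pm X'$, and no others. Both restriction maps are therefore onto, and the implicit function theorem applies as before. The orders of the listed roots persist for small $\eta$.

The resulting $F$ vanishes on $\{0\}\cup\pm Y$. The quotient $B/A$ has simple roots at $0$ and on $\pm(X'\setminus Y)$, which are $1+2(r-1)=s-1$ points. □

**Theorem 2.3.2.** *For all $\Lambda,\Omega>0$, every $s$-universal graph satisfies (1.3).*

*Proof.* Suppose that $Z$ violates (1.3). With $z=|Z|$, every component of $\Gamma-Z$ has at most $c=\theta_s(z)-1-z$ vertices. Note that $c\ge1$. Take $F$ from Lemma 2.3.1, and let $Q=\operatorname{Im}F/\operatorname{Re}F$.

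Near each of its $c$ simple roots, $Q$ attains every sufficiently small real value. Also, $\operatorname{Re}F$ has only finitely many roots in $[-\Omega,\Omega]$. So there are infinitely many real $y$ for which $Q=y$ has $c$ distinct solutions in $(-\Omega,\Omega)$ with $\operatorname{Re}F\ne0$.

Assign distinct such values $y_C$ to the components $C$ of $\Gamma-Z$. Place the vertices of $C$ at distinct solutions of $Q=y_C$, and place $Z$ at $z$ roots of $F$. This defines an injection of $V$. Define $\mu,\nu\in S_s$ by
$$\widehat\mu(\omega)=e^{-\pi i\Lambda\omega}F(\omega),\qquad\widehat\nu(\omega)=e^{-\pi i\Lambda\omega}\overline{F(\omega)}.$$
Their atoms lie in $[0,\Lambda]$ because the exponents of $F$ lie in $(-\pi\Lambda,\pi\Lambda)$.

On $V$, both transforms vanish exactly on $Z$. Their quotient $\widehat\nu/\widehat\mu=(1-iQ)/(1+iQ)$ is a unimodular constant on each component. By Lemma 1.3.1, the data agree. But $Q$ is not constant, so $[\mu]\ne[\nu]$. □

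Theorems 2.2.1, 2.2.2 and 2.3.2 combine to give the main result.

**Theorem 2.3.3.** *There is an absolute constant $\beta_0>0$ such that, in each of the following cases, a graph is $s$-universal if and only if it satisfies (1.3):*

1. *$s$ is odd, and $2\Lambda\Omega<1$ or $\Lambda\Omega\le\beta_0s$;*
2. *$s$ is even and $\Lambda\Omega\le\beta_0\sqrt s$.*

*If $s$ is even, and $2\Lambda\Omega<1$ or $\Lambda\Omega\le\beta_0s$, then (1.3) is necessary, and it becomes sufficient when $\theta_s(s-1)$ is raised from $2s-1$ to $2s$.*

# Chapter 3. Measurement designs

## 3.1 Expander graphs

**Corollary 3.1.1.** *Let $\Lambda,\Omega>0$. Let $\Gamma$ be $d$-regular with second largest eigenvalue at most $d(1-\gamma)$, where $0<\gamma\le1$. Then $\Gamma$ is $s$-universal if*
$$n\ge2s+\ell+\frac{s+\ell-1}{\gamma}.\tag{3.1}$$

*Proof.* Let $|Z|=z\le s+\ell-1$ and $m=m(\Gamma-Z)$. Every edge leaving a component of $\Gamma-Z$ ends in $Z$. Summing (1.4) over the components gives
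$$z\ge\gamma(n-z)(1-m/n)\ge\gamma(n-z-m).$$
Hence $z+m\ge n-z/\gamma\ge2s+\ell$, and Theorem 2.2.1 applies. □

To compare this with (1.2), let $x=\Lambda\Omega/s<1$. The right side of (3.1) is at most $(3+4x)s/\gamma$. The right side of (1.2) is at least $(6+36x)s/\gamma$, because $1/\ln(1/x)\ge x$. So the corollary contains Theorem 1.1.2 and at least halves its threshold.

For $d=5$ we have $\gamma=1/5$, and Ramanujan multigraphs exist for every even order [14]. Merging parallel edges changes no component. This gives $s$-universal graphs with
$$M<42s+36\ell.\tag{3.2}$$

**Corollary 3.1.2.** *Let $\ell=0$, $d\ge23$ and $\kappa=4(d-1)/(d-2)^2$. Every non-bipartite $d$-regular Ramanujan graph with*
$$n\ge\frac{2s}{1-\kappa}=\Bigl(2+\frac8d+O(d^{-2})\Bigr)s$$
*is $s$-universal. Conversely, for $s\ge2$ and any $\Lambda,\Omega,d$, every $s$-universal $d$-regular graph has $n\ge2s+\lfloor(s-2)/d\rfloor$.*

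*Proof.* Note that $\kappa\le1/5$. Suppose that $Z$ violates the hypothesis of Theorem 2.2.1, and put $z=|Z|/n$. Then $z<(1-\kappa)/2$ and $z+m(\Gamma-Z)/n<1-\kappa$.

If a component of $\Gamma-Z$ has at least $\kappa n$ vertices, let $X$ be that component. Otherwise, let $X$ be a union of components with $\kappa n\le|X|<2\kappa n$. In both cases $Y=V\setminus(X\cup Z)$ has at least $\kappa n$ vertices. So $x=|X|/n$ and $y=|Y|/n$ satisfy
$$xy\ge\kappa(1-z-\kappa)>\kappa z.$$
On the other hand, (1.5) reads $xy\le\varrho^2(z+xy)$, which is $xy\le\kappa z$. This is a contradiction.

For the converse, take any set $X$ of $\lfloor(s-2)/d\rfloor$ vertices, and let $Z$ consist of its neighbors outside $X$. Then $|Z|\le s-2$. The component required by (1.3) is too large to lie in $X$, so it is disjoint from $X$. Thus $n-|X|\ge2s$. □

## 3.2 Bounds for the number of intensities

The upper bound is a first moment calculation in the pairing model, in the manner of Bollobás [9].

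**Theorem 3.2.1.** *For every sufficiently large $s$, there is a graph with $4s$ vertices and maximum degree at most $5$ that is $s$-universal whenever $\ell=0$. It has $M\le24s$.*

*Proof.* Let $n=4s$. Attach five half-edges to each vertex, and pair them uniformly at random. Loops and repeated edges can be discarded afterwards. By Theorem 2.2.1, it suffices to show that with positive probability there is no $Z$ with $|Z|<n/4$ and $|Z|+m(\Gamma-Z)<n/2$.

Given such a $Z$, take the first pair in the list
$$(z,c)=(0.10,\,0.50),\quad(0.18,\,0.40),\quad(0.23,\,0.32),\quad(0.25,\,0.27)$$
with $|Z|\le zn$. All components of $\Gamma-Z$ have at most $cn$ vertices, and this remains true when $Z$ is enlarged to $\lfloor zn\rfloor$ vertices.

Greedily merge the components smaller than $n/16$ into groups with sizes in $[n/16,n/8)$, leaving at most one smaller group. This partitions $V\setminus Z$ into at most $17$ classes $X_i$, with no edges between different classes. The fractions $x_i=|X_i|/n$ lie in $[1/16,c]$, except that one may be smaller.

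Fix the class sizes, and put $D_0=5|Z|$ and $D_i=5|X_i|$. For a given partition, the number of pairings with no edge between different classes is $\prod_{i\ge0}D_i!$ times the coefficient of $\prod_{i\ge0}y_i^{D_i}$ in
$$\exp\Bigl(\tfrac12y_0^2+\sum_{i\ge1}\bigl(\tfrac12y_i^2+y_0y_i\bigr)\Bigr).$$
All coefficients are nonnegative, so we may bound this one by evaluating at $y_0=\frac9{50}\sqrt{5n}$ and $y_i=\frac56\sqrt{D_i}$. Divide by the number $(5n-1)!!$ of all pairings, and multiply by the number of partitions. By Stirling's formula, the expected number of admissible partitions with these sizes is at most
$$n^{O(1)}\exp\Bigl(n\Bigl[\psi(z)+\sum_ix_i\varphi(x_i)\Bigr]\Bigr),$$
where
$$\psi(z)=4z\ln z+8.58z-2.419,\qquad\varphi(x)=\tfrac32\ln x+\frac3{4\sqrt x}+2.65.$$
The constants come from $5\ln\frac{50}9<8.58$, from $\frac52\bigl((\frac9{50})^2-1\bigr)=-2.419$, and from $\frac52(\frac56)^2+5\ln\frac65<2.65$.

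The function $\varphi$ increases on $[1/16,\infty)$, and $\varphi(c)>2$ for all four values of $c$. For the exceptional class, put $y=\sqrt x<1/4$. Then
$$x(\varphi(x)-2)=y\,(3y\ln y+0.75+0.65y).$$
The last factor is convex, equals $0.75$ at $0$, and is negative at $0.15$ and at $0.25$. It is therefore at most $\max\{0,\,0.75-5y\}$, so the product is less than $0.03$. Consequently
$$\psi(z)+\sum_ix_i\varphi(x_i)\le\psi(z)+(1-z)\varphi(c)+0.03+O(1/n).$$
The four cases are as follows, to three decimals.

| $(z,c)$ | $\psi(z)$ | $(1-z)\varphi(c)$ |
|---|---|---|
| $(0.10,0.50)$ | $-2.482$ | $2.404$ |
| $(0.18,0.40)$ | $-2.109$ | $2.018$ |
| $(0.23,0.32)$ | $-1.798$ | $1.745$ |
| $(0.25,0.27)$ | $-1.660$ | $1.597$ |

In each row the sum is below $-0.05$. There are $n^{O(1)}$ choices of sizes, so the probability that some $Z$ exists is at most $n^{O(1)}e^{-0.02n}$, which tends to zero. □

The lower bound combines Theorem 2.3.2 with the reduction argument of Edwards and Farr [11], which we include.

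**Theorem 3.2.2.** *For all $\Lambda,\Omega>0$, every $s$-universal graph has $M\ge12s-444$.*

*Proof.* Let $w(d)=\max\{0,(d-2)/(d+1)\}$. Since $(d-5)^2\ge0$, we have $w(d)\le(d+1)/12$. The potential $\sum_vw(\deg v)$ is therefore at most $M/12$.

Reduce $\Gamma$ to the empty graph by the following two steps.

- If some vertex has degree at most two, remove it. If it had two non-adjacent neighbors, join them. No degree increases.
- Otherwise, remove a vertex of maximum degree $\Delta$ and put it in a set $Z_0$. Its neighbors have degrees between $3$ and $\Delta$, so the potential falls by at least $\frac{\Delta-2}{\Delta+1}+\Delta\cdot\frac3{\Delta(\Delta+1)}=1$.

Hence $|Z_0|\le M/12$. The steps of the first kind give an elimination order of $\Gamma-Z_0$ of width at most two. So $\Gamma-Z_0$ has a tree decomposition with bags of at most three vertices.

Root this decomposition. Take a lowest node whose subtree contains more than $s$ vertices, and delete its bag. The other vertices of that subtree now lie in components of size at most $s$, separated from the rest. Set them aside and repeat. There are at most $n/s$ rounds.

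We obtain a set $Z$ with $|Z|\le M/12+3n/s$ and $m(\Gamma-Z)\le s$. If $M<12s-444$, then $n<12s$, and so $|Z|<s-1$. This violates (1.3). □

# Chapter 4. Extensions

## 4.1 Wide frequency bands

When $\Lambda\Omega$ is much larger than $s$, universality is governed by the integrity $I(\Gamma)$.

**Theorem 4.1.1.** *Let $s\ge2$ and $\Lambda,\Omega>0$. The inequality $I(\Gamma)\ge\lfloor2\Lambda\Omega\rfloor+2s$ is sufficient for $s$-universality, and $I(\Gamma)\ge\lfloor2\Lambda\Omega\rfloor+1$ is necessary.*

*Proof.* Sufficiency follows from Theorem 2.2.1.

Suppose that $z=|Z|$ and $c=m(\Gamma-Z)$ satisfy $z+c\le2\Lambda\Omega$. If $Z=V$, remove one vertex from $Z$, so that $c\ge1$. Let $\mu=\delta_0+\delta_{z/(2\Omega)}$, and let $\nu$ be its translate by $c/(2\Omega)$. Both lie in $S_s$, and $[\mu]\ne[\nu]$.

In $[-\Omega,\Omega)$, the function $\widehat\mu$ has exactly $z$ roots, and $\widehat\nu/\widehat\mu=e^{-\pi ic\omega/\Omega}$ takes each unimodular value $c$ times. Place $Z$ at the roots, and place the components on different level sets that avoid the roots. By Lemma 1.3.1, the data agree. □

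Together with (1.3) and (3.2), this shows that for $s\ge2$ the least $M$ of an $s$-universal graph has order $s+\Lambda\Omega$.

It also shows that, for odd $s\ge3$, the range $\Lambda\Omega\le\beta_0s$ in Theorem 2.3.3 is optimal up to the value of $\beta_0$. Indeed, the complete graph on $2s$ vertices satisfies (1.3), but it is not $s$-universal once $\Lambda\Omega\ge s$.

## 4.2 Conclusion and future work

In the ranges of Theorem 2.3.3, injectivity for every placement is a purely combinatorial property of the graph, and it does not depend on the bandwidth.

Several questions remain. For even $s$ with $\ell=0$ and $\Lambda\Omega>\beta_0\sqrt s$, our necessary and sufficient conditions differ by one vertex at $|Z|=s-1$. The constant $\beta_0$ given by the proof is very small, and we have not optimized it. Finding the best constant between $12$ and $24$ is now a problem in extremal graph theory. Finally, all the results concern exact data, and we make no claim about stability or efficient recovery.

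# Appendix A. Proof of Lemma 2.1.2

## A.1 A saddle point estimate

Put $\delta=1/200$, $\chi_1(y)=e^{iy}-1-iy$ and $\chi_2(y)=\log(1+y)-y$.

**Lemma A.1.1.** *For every $\eta>0$ there are $\varepsilon>0$ and $N_0$ with the following property. If $N\ge N_0$, $\chi\in\{\chi_1,\chi_2\}$, and $h$ is holomorphic on $|y|<1/2$ with $\bigl|\ln|h|\bigr|\le\varepsilon N$, then*
$$\Bigl|\int_{-\delta}^\delta e^{N\chi(y)}h(y)\,dy\Bigr|\ge e^{-\eta N}.$$

*Proof.* Write $h=e^{N\phi}$ and $\Phi=\chi+\phi$. Since $|\operatorname{Re}\phi|\le\varepsilon$, both $\phi'$ and $\phi''$ are $O(\varepsilon)$ on $|y|\le3\delta$. On this disc $|\chi''+1|\le1/20$, so $|\Phi''+1|\le1/10$ for small $\varepsilon$. The map $y\mapsto y+\Phi'(y)$ is then a contraction of the disc. Its fixed point $y_0=O(\varepsilon)$ is a critical point of $\Phi$, and $\operatorname{Re}\Phi(y_0)=O(\varepsilon)$.

Move the path to the segment $[y_0-\delta,y_0+\delta]$. On the two short connecting segments, $\operatorname{Re}\Phi\le-\delta^2/3$. On the new segment,
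$$|\Phi(y_0+x)-\Phi(y_0)+x^2/2|\le x^2/20.$$
So for large $N$, its contribution has modulus at least
$$e^{N\operatorname{Re}\Phi(y_0)}\int_{-\delta}^\delta\bigl(2e^{-Nx^2/2}-e^{-9Nx^2/20}\bigr)\,dx\ge N^{-1/2}e^{-O(\varepsilon)N}.$$
Taking $\varepsilon$ small and then $N_0$ large proves the claim. □

## A.2 Exponential sums with prescribed roots

Let $N\ge1$ and $\tau\in\mathbb C^{N+1}$, and put $q(u)=\prod_j(1-\tau_ju)$. For a polynomial $p$ of degree at most $N$, write
$$\frac{p(u)}{q(u)}=\sum_{j\ge0}a_ju^j,\qquad f_p(w)=\sum_{j\ge0}a_j\frac{(Nw)^j}{j!}.$$
When $|w|$ and $|u|$ are less than $1/\max_j|\tau_j|$, termwise integration gives
$$f_p(w)=\frac1{2\pi}\int_{-\pi}^\pi\frac pq(we^{-iy})\,e^{Ne^{iy}}dy,\qquad\frac pq(u)=N\int_0^\infty f_p(ux)e^{-Nx}dx.\tag{A.1}$$

For $v\in\mathbb C^N$ with all $|v_j|<1$, put $W(w)=\prod_j(w-v_j)$. Let $K(\tau,v)$ be the space of those $p$ for which $f_p/W$ is entire. It is defined by the $N$ linear conditions
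$$\oint_{|w|=1}w^jf_p(w)/W(w)\,dw=0,\qquad0\le j<N,$$
whose coefficients are holomorphic in $(\tau,v)$.

**Proposition A.2.1.** *There is an absolute $\rho\in(0,1/2]$ such that the following holds whenever all $|\tau_j|,|v_j|\le\rho$. The space $K(\tau,v)$ is spanned by a monic $p$ of degree $N$ with all roots in the unit disc, and $g=N!\,N^{-N}f_p/W$ satisfies $\bigl|\ln|g|\bigr|\le2N$ on $|w|\le1$.*

*Proof.* At $(\tau,v)=(0,0)$, the space is spanned by $u^N$ and $g=1$. Continuity therefore handles any finite set of values of $N$, and we may assume that $N$ is large.

Lemma A.1.1 with $\eta=\delta^2/20$ gives some $\varepsilon_2\le\delta^2/20$. The same lemma with $\eta=\varepsilon_2/4$ gives some $\varepsilon_1\le\varepsilon_2/4$. Put $r=\varepsilon_1/12$, and assume $|\tau_j|\le r$ and $|v_j|\le r^2$.

*Step 1: the roots of $f_p$.* Let $p$ be monic of degree $N$ with all roots in $|u|\le r$. Then $p/q=u^Nh_1(u)$, where $\bigl|\ln|h_1|\bigr|\le4r(2N+1)\le\varepsilon_1N$ on $1/2\le|u|\le2$. For $|w|=1$, the first formula in (A.1) becomes
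$$f_p(w)=\frac{w^Ne^N}{2\pi}\int_{-\pi}^\pi e^{N\chi_1(y)}h_1(we^{-iy})\,dy.$$
The part $|y|\le\delta$ of the integral has modulus at least $e^{-\varepsilon_2N/4}$. The integrand is at most $e^{\varepsilon_1N}$ everywhere, and at most $e^{-\delta^2N/4}$ for $|y|\ge\delta$. Hence
$$\bigl|\ln|e^{-N}f_p(w)|\bigr|\le\varepsilon_2N/2\qquad(|w|=1).\tag{A.2}$$
This remains true as $\tau$ and the roots of $p$ are scaled to zero, where $f_p=(Nw)^N/N!$. So $f_p$ has exactly $N$ roots in the unit disc. Cauchy's estimate $|a_j|\le e^{\varepsilon_1N}$ also gives $|f_p(w)|\le e^{(\varepsilon_1+|w|)N}$ for all $w$.

*Step 2: if in addition $p\in K(\tau,v)$, then $p$ has no root on $|u|=r$.* By Step 1, $\tilde g=e^{-N}f_p/W$ has no root in $|w|\le1$. Applying (A.2) and the maximum principle to $\ln|\tilde g|$ gives
$$\bigl|\ln|\tilde g|\bigr|\le(\varepsilon_2/2+2r^2)N\qquad(|w|\le1).\tag{A.3}$$
For $|u|=r$, the second formula in (A.1) gives
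$$\frac{p(u)}{Nu^Nq(u)}=\int_0^\infty e^{N(1-x)}\,\tilde g(ux)\prod_j(x-v_j/u)\,dx.$$
We split this integral into three parts.

- For complex $x$ with $|x-1|<1/2$, the integrand equals $e^{N\chi_2(x-1)}h_2$, where $\bigl|\ln|h_2|\bigr|\le(\varepsilon_2/2+2r^2+4r)N\le\varepsilon_2N$. So the part $|x-1|\le\delta$ has modulus at least $e^{-\delta^2N/20}$.
- On the rest of $[0,1/r]$, the integrand is at most $e^{N\chi_2(x+r-1)+\varepsilon_2N}\le e^{-\delta^2N/4}$.
- For $x\ge1/r$, the growth bound from Step 1 shows that it is at most $x^Ne^{(\varepsilon_1+rx-x)N}\le e^{-Nx/2}$.

The first part dominates for large $N$, so $p(u)\ne0$.

*Step 3: continuation.* Call $p$ *good* if it has degree $N$ and all its roots lie in $|u|<r$. The good elements form an open subset of $K(\tau,v)\setminus\{0\}$. This subset is also closed, by Step 2 and the compactness of the set of monic polynomials with roots in $|u|\le r$. So if one element is good, then all nonzero elements are. In that case no nonzero element has degree below $N$, and $K(\tau,v)$ is one-dimensional.

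Let $\Sigma$ be the set of $\sigma\in[0,1]$ for which $K(\sigma\tau,\sigma v)$ contains a good polynomial. It contains $0$, and it is closed by the same compactness argument. It is open because the defining conditions have full rank at points of $\Sigma$, so their kernel varies continuously. Thus $1\in\Sigma$.

The bound on $g$ follows from (A.3) and $1\le N!\,e^NN^{-N}\le e^N$. □

*Proof of Lemma 2.1.2.* Put $N=k-1$. Write $\lambda=\sum_{j=0}^Nc_j\delta_{t_j}$ with distinct $t_j$, allowing zero weights for now. Set
$$w=\frac{\rho\omega}\Omega,\qquad x(t)=-\frac{2\pi i\Omega t}{\rho N},\qquad\tau_j=x(t_j),\qquad R=\frac{\rho^2N}{4\pi\Lambda\Omega}.$$
With $\beta_1=\rho^2/(16\pi)$ we have $R\ge2$. Also $|x(t)|\le\rho/R$ for complex $|t|\le2\Lambda$. Let $v$ list the points of $\rho X/\Omega$.

Define $p$ by $p/q=\sum_jc_j/(1-\tau_ju)$. Then $f_p(w)=\widehat\lambda(\omega)$, so $p$ is a nonzero element of $K(\tau,v)$. By Proposition A.2.1, $p=\alpha'\prod_l(u-\xi_l)$ with $\alpha'\ne0$ and $|\xi_l|\le1$. Partial fractions in the variable $1/u$ give
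$$c_j\prod_{l\ne j}(\tau_j-\tau_l)=\alpha'\prod_l(1-\xi_l\tau_j)\ne0.$$
So $\lambda$ has $k$ atoms. The two formulas of the lemma hold with
$$\alpha=\alpha'\Bigl(-\frac{2\pi i\Omega}{\rho N}\Bigr)^{-N},\qquad G(\omega)=\log g(w),\qquad H(t)=\sum_l\log\bigl(1-\xi_lx(t)\bigr).$$

To estimate $G$ and $H$, replace $x(t)$ by $\sigma x(t)$, and hence $\tau$ by $\sigma\tau$, for complex $|\sigma|<R$. By Cramer's rule, the monic generator $p_\sigma$ of $K(\sigma\tau,v)$ is holomorphic in $\sigma$. At $\sigma=0$ we have $g=1$, and we choose the logarithm that vanishes there.

Both $G$ and $H$ are then holomorphic in $\sigma$, vanish at $\sigma=0$, and have real parts bounded by $2N$. By Carathéodory's inequality, their $j$th Taylor coefficients are at most $4NR^{-j}$ in modulus. At $\sigma=1$, each function therefore differs from its linear term by
$$O(N/R^2)=O((\Lambda\Omega)^2/k).$$

It remains to compute the linear terms. Let $v_*$ and $\tau_*$ be the means of the entries of $v$ and $\tau$. From $f_{p_0}=N^NW/N!$ we obtain $p_0=u^N-Nv_*u^{N-1}+\cdots$. The linear coefficient of $H$ is thus $-Nv_*x(t)=2\pi i\bar vt$.

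Modulo $\sigma^2$, the series $p_\sigma(u)/\prod_j(1-\sigma\tau_ju)$ is a polynomial with leading terms
$$\sigma(N+1)\tau_*\,u^{N+1}+\bigl(1-\sigma N(N+1)\tau_*v_*\bigr)u^N.$$
Passing to $f_{p_\sigma}$ and dividing by $W$ gives $g=1+\sigma N\tau_*(w-v_*)$ modulo $\sigma^2$. The linear coefficient of $G$ is thus $-2\pi i\bar t(\omega-\bar v)$.

Finally, the estimate for $H$ holds on the complex disc $|t|\le2\Lambda$, so Cauchy's estimate gives the bound for $H'$. □
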